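# Conditional coverage and shortest confidence intervals for the Ewens–Pitman partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ewens–Pitman partition with parameters $0<\alpha<1$ and $\theta>-\alpha$ arises by drawing a random population and then sampling from it. We ask which confidence intervals for $\alpha$ remain valid when the population is held fixed. We show that a fraction $2^{-\alpha}$ of the asymptotic variance of the maximum likelihood estimator (MLE) comes from the population. For almost every population, the conditional coverage of the usual interval has limit inferior zero. We then determine the shortest conditionally valid intervals, including the constant. Their half-length is
$$
\left\{\frac{2\alpha\,\Gamma(1+\alpha)\sin(\pi\alpha)}{\pi}\cdot\frac{\log\log n}{K_n\,(\log\log\log n)^{\alpha}}\right\}^{1/2},
$$
where $K_n$ is the number of blocks. An explicit estimator attains this for every $\alpha$, and no estimator improves on it outside a null set of $\alpha$. Intervals centered at the MLE must be longer by an unbounded factor.

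## 1 Introduction

For a partition of $\{1,\dots,n\}$, let $S_{n,j}$ count the blocks of size $j$ and put $K_n=\sum_jS_{n,j}$. Write $(a)_l=a(a+1)\cdots(a+l-1)$. The Ewens–Pitman law with $0<\alpha<1$ and $\theta>-\alpha$ gives this partition the probability
$$
\frac{\prod_{i=1}^{K_n-1}(\theta+i\alpha)}{(\theta+1)_{n-1}}\prod_{j\ge2}\{(1-\alpha)_{j-1}\}^{S_{n,j}}. \tag{1.1}
$$
It can be generated in two stages [15]. First, draw ranked frequencies $P=(P_1,P_2,\dots)$ from the Poisson–Dirichlet law $\mathrm{PD}(\alpha,\theta)$. We call $P$ the *population*. Then sample $n$ individuals independently from $P$ and group them by species. Almost surely,
$$
\frac{K_n}{n^\alpha}\to\mathsf M\in(0,\infty),\qquad \frac{S_{n,j}}{K_n}\to p_\alpha(j):=\frac{\alpha(1-\alpha)_{j-1}}{j!},
$$
where $\mathsf M$ is a function of $P$ and $p_\alpha$ is the Sibuya distribution.

Let $(\hat\alpha_n,\hat\theta_n)$ maximize (1.1), and let $I_\alpha$ be the Fisher information of $p_\alpha$. Koriyama, Matsuda and Komaki [13] proved that
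$$
\sqrt{K_nI_\alpha}\,(\hat\alpha_n-\alpha)\to N(0,1) \tag{1.2}
$$
in distribution. With $z$ a normal quantile, they obtained the interval
$$
\bigl[\hat\alpha_n\pm z/\sqrt{K_nI_{\hat\alpha_n}}\bigr]. \tag{1.3}
$$

The probability in (1.2) averages over both stages. An ecologist or a forensic scientist studies one population, and repeating the study repeats only the second stage. The parameter $\alpha$ still has a meaning there, since $P_i$ decays like $i^{-1/\alpha}$. This suggests the following requirement.

**Definition 1.1.** Intervals $\hat J_n$ computed from the partition are *conditionally valid at level $1-p$* if, for $\mathrm{PD}(\alpha,\theta)$-almost every $P$,
$$
\liminf_{n\to\infty}\Pr(\alpha\in\hat J_n\mid P)\ge1-p .
$$

Is (1.3) conditionally valid, and if not, how short can a conditionally valid interval be? One might expect the first answer to be yes. The convergence (1.2) is mixing [13], so it survives conditioning on any event of positive probability that concerns $P$.

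### 1.1 Contribution

We first show that, for almost every fixed population,
$$
\sqrt{K_nI_\alpha}\,(\hat\alpha_n-\alpha)-B_n(P)\to N(0,1-2^{-\alpha}).
$$
The bias $B_n(P)$ is asymptotically $N(0,2^{-\alpha})$ across populations. For a fixed population it obeys a law of the iterated logarithm (Theorem 3.2). Consequently, almost every population has arbitrarily large sample sizes at which (1.3) misses $\alpha$ with probability close to one. These sample sizes depend on $P$ alone, so optional stopping plays no part. To be conditionally valid, an interval centered at $\hat\alpha_n$ needs the half-length
$$
\sqrt{\frac{2^{1-\alpha}\log\log n}{K_nI_\alpha}} . \tag{1.4}
$$

Our main result is that (1.4) is not of the optimal order. The optimal half-length is
$$
r_n(\alpha):=\sqrt{\frac{2\,\Gamma(1+\alpha)\log\log n}{K_nI_\alpha\,(\log\log\log n)^\alpha}},\qquad\text{where}\quad I_\alpha=\frac{\pi}{\alpha\sin\pi\alpha}. \tag{1.5}
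$$
We construct an estimator $\tilde\alpha_n$ for which $[\tilde\alpha_n\pm c\,r_n(\hat\alpha_n)]$ has conditional coverage tending to one whenever $c>1$ (Theorem 3.6). For $c<1$ and any estimator, conditional validity fails at every level above $1/2$, for almost every $\alpha$ (Theorem 3.7).

Both results rest on an exact identity. Consider the covariance operator between two independent samples from the same population. The spectral measure of the Sibuya score under this operator is $I_\alpha$ times the law of $e^{-V}$, where $V\sim\mathrm{Gamma}(\alpha,1)$ (Proposition 3.1).

### 1.2 Prior literature

The closest work on fixed populations is by Franssen and van der Vaart [11]. For regularly varying $P$ and a fixed working value of $\theta$, they prove that the MLE is asymptotically normal around a centering that depends on $P$ and $n$. Their variance is a sandwich $\tau_1^2/\tau_2^4$ with $\tau_2^2=\Gamma(1-\alpha)I_\alpha$. Conditional asymptotic normality is therefore due to them. They remark that $\tau_1$ and $\tau_2$ appear to differ, and the equality $\tau_1^2=\Gamma(1-\alpha)I_\alpha$ is left undecided in [13, Section 1.2]. The proof of Theorem 3.2(A) also applies to their estimator, and gives
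$$
\tau_1^2=(1-2^{-\alpha})\,\Gamma(1-\alpha)\,I_\alpha .
$$

For the statistic $K_n$, Wang [16] splits the fluctuations into a sampling part and a population part, building on Karlin [12]. Extensions to $S_{n,j}$ by Garza and Wang are described in [16, Remark 1.3]. Bercu and Favaro prove laws of the iterated logarithm for block counts [4] and study the estimator $S_{n,1}/K_n$ [5]. Ascolani, Beraha and Favaro [1] classify the limits of the MLE under misspecification. To our knowledge, conditional coverage and its optimal cost have not been studied.

Favaro and Naulet [10] consider the worst case over a deterministic class of populations. They obtain the rate $n^{-\alpha/2}\sqrt{\log n}$ for the MLE and a lower bound of order $n^{-\alpha/2}/\log n$. Our criterion is different, and under it the two bounds match, constant included. Like theirs, our lower bound perturbs a Lévy measure. A factor $\log\log n$ also occurs in adaptive tail index estimation [6], where it is the cost of an unknown second-order parameter.

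### 1.3 Organization

Section 2 sets up notation and recalls the results that we use. Section 3 states the theorems, and Section 4 evaluates the limiting coverage. Section 5 explains the ideas of the proofs, and Section 6 discusses the scope of the results. Complete proofs are in Appendices A–D.

## 2 Notation and preliminaries

### 2.1 The population as a Poisson process

Let $\xi=\{x_1>x_2>\cdots\}$ be a Poisson process on $(0,\infty)$ with intensity
$$
\nu(dx)=\frac{\alpha}{\Gamma(1-\alpha)}x^{-1-\alpha}\,dx,
$$
and put $\Sigma=\sum_ix_i$. Then $P=(x_i/\Sigma)_i$ has law $\mathrm{PD}(\alpha,0)$ and $\mathsf M=\Sigma^{-\alpha}$, so $P$ and $\xi$ determine each other. The laws $\mathrm{PD}(\alpha,\theta)$, $\theta>-\alpha$, are mutually absolutely continuous [15, Chapters 3–4]. Hence "almost every $P$" does not depend on $\theta$, and we prove such statements with $\theta=0$.

We use the following result for fixed populations.

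**Lemma 2.1** ([3, Section 6]; see also [13, Section 1.2]). *Let $P$ be nonrandom, with $\#\{i:P_i>1/x\}=Lx^\alpha+o(x^\alpha/\log x)$ as $x\to\infty$ for some $L>0$. Under sampling from $P$, the MLE exists with probability tending to one. It converges in probability to $(\alpha,\Theta)$ for a constant $\Theta\in(-\alpha,\infty)$.*

Estimators may be given arbitrary values when they are undefined.

### 2.2 Poisson mixing and thinning

Functions $f$ on $\{1,2,\dots\}$ are extended by $f(0)=0$. Put
$$
\mathbb Pf=\sum_jp_\alpha(j)f(j),\qquad \mathbb P_nf=\sum_j\frac{S_{n,j}}{K_n}f(j),\qquad \|f\|_*=\sup_{j\ge0}\,(j+1)|f(j+1)-f(j)|,
$$
and $\langle f,g\rangle=\mathbb P(fg)$. The Sibuya score is
$$
s_\beta(j)=\partial_\beta\log p_\beta(j)=-\sum_{i=0}^{j-1}\frac1{i-\beta},\qquad s:=s_\alpha .
$$
A dot denotes $\partial_\beta$. We have $\mathbb Ps=0$ and $\mathbb Ps^2=-\mathbb P\dot s=I_\alpha$. The quantities $\|s_\beta\|_*$, $\|\dot s_\beta\|_*$ and $\sup_j|\ddot s_\beta(j)|$ are locally bounded in $\beta\in(0,1)$.

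For $x\ge0$ and $0<q\le1$, define
$$
Hf(x)=\mathbb Ef(\mathrm{Poisson}(x)),\qquad T_qf(j)=\mathbb Ef(\mathrm{Binomial}(j,q)).
$$
Since $\int e^{-x}x^j/j!\,\nu(dx)=p_\alpha(j)$ for $j\ge1$,
$$
\int Hf\,d\nu=\mathbb Pf. \tag{2.1}
$$
By Jensen's inequality, $H$ is a contraction from $L^2(\mathbb P)$ to $L^2(\nu)$. Its adjoint is $H^*w(j)=\mathbb Ew(\mathrm{Gamma}(j-\alpha,1))$.

For $X\sim\mathrm{Poisson}(x)$ we have $(Hf)'(x)=\mathbb E[f(X+1)-f(X)]$ and $\mathbb E(X+1)^{-1}=(1-e^{-x})/x\le2/(1+x)$. Thus
$$
|f(j)|\le\|f\|_*(1+\log j),\qquad |(Hf)'(x)|\le\frac{2\|f\|_*}{1+x},\qquad |Hf(x)|\le2\|f\|_*\log(1+x). \tag{2.2}
$$
Moreover,
$$
HT_qf(x)=Hf(qx),\qquad \mathbb PT_qf=q^\alpha\,\mathbb Pf,\qquad \|T_qf\|_*\le\|f\|_* . \tag{2.3}
$$
The first identity is Poisson thinning, and the second follows from it by (2.1) and scaling. The inequality follows from $q\,\mathbb E(1+\mathrm{Binomial}(j,q))^{-1}\le(j+1)^{-1}$.

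## 3 Main result

### 3.1 Decomposition of the Fisher information

On the centered functions in $L^2(\mathbb P)$, define $Rf=H^*Hf-\mathbb P(H^*Hf)$. Then
$$
\langle Rf,g\rangle=\int Hf\cdot Hg\,d\nu ,
$$
so $R$ is a self-adjoint contraction. This form is the covariance, per expected block, between block sums of $f$ and $g$ in two independent Poisson samples from one population.

**Proposition 3.1.**

*(A) $I_\alpha=\pi/(\alpha\sin\pi\alpha)$.*

*(B) For every integer $i\ge1$, we have $H^*HT_{1/i}s=T_{1/(i+1)}s+\log\frac{i}{i+1}$ on $\{1,2,\dots\}$. Hence $R^{i-1}s=T_{1/i}s$.*

*(C) Let $Y=e^{-V}$ with $V\sim\mathrm{Gamma}(\alpha,1)$. For all real polynomials $\varphi$ and $\chi$,*
$$
\langle\varphi(R)s,\chi(R)s\rangle=I_\alpha\,\mathbb E[\varphi(Y)\chi(Y)].
$$

In particular, $\int(Hs)^2d\nu=2^{-\alpha}I_\alpha$. This is the share of the score variance that is due to the population.

### 3.2 Maximum likelihood estimator

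Define
$$
B_n=B_n(P)=\frac{1}{\sqrt{I_\alpha\mathsf Mn^\alpha}}\sum_iHs(nP_i).
$$

**Theorem 3.2.** *Let $0<\alpha<1$ and $\theta>-\alpha$.*

*(A) For almost every $P$, the conditional law of $\sqrt{K_nI_\alpha}(\hat\alpha_n-\alpha)-B_n$ converges to $N(0,1-2^{-\alpha})$. The same holds with $\sqrt{K_nI_{\hat\alpha_n}}$ as the normalization.*

*(B) Under $\mathrm{PD}(\alpha,\theta)$, $B_n$ converges in distribution to $N(0,2^{-\alpha})$.*

*(C) For almost every $P$, we have $B_{n+1}-B_n\to0$ and, for both signs,*
$$
\limsup_{n\to\infty}\frac{\pm B_n}{\sqrt{2\log\log n}}=2^{-\alpha/2}.
$$

Let $C_n(P)$ be the conditional coverage of (1.3). With $\Phi$ the standard normal distribution function, put
$$
\gamma(b)=\Phi\Bigl(\frac{z-b}{\sqrt{1-2^{-\alpha}}}\Bigr)-\Phi\Bigl(\frac{-z-b}{\sqrt{1-2^{-\alpha}}}\Bigr).
$$
Convergence to a continuous distribution function is uniform, so (A) gives $C_n(P)=\gamma(B_n)+o(1)$ almost surely. By (C), every point of $[-\infty,\infty]$ is a limit point of $B_n$. Together with (B) and the constant in (C), this yields the following.

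**Corollary 3.3.** *The coverage $C_n(P)$ converges in distribution to $\gamma(2^{-\alpha/2}Z)$, where $Z\sim N(0,1)$. For almost every $P$, its set of limit points is $[0,\gamma(0)]$.*

*The interval centered at $\hat\alpha_n$ with half-length $c$ times (1.4) has, almost surely, conditional coverage tending to one if $c>1$. If $c<1$, its conditional coverage has limit inferior zero.*

This is consistent with mixing, which controls only the averages of $C_n(P)$ over fixed sets of populations.

### 3.3 Shortest conditionally valid intervals

The function $T_{1/i}s_\beta$ is the score averaged over subsamples that retain each individual with probability $1/i$. We combine these scores with alternating weights.

**Definition 3.4.** For $m\ge1$, let
$$
g_{m,\beta}=\sum_{i=1}^m(-1)^{i-1}\binom mi T_{1/i}s_\beta,\qquad a_m(\beta)=\sum_{i=1}^m(-1)^{i-1}\binom mi i^{-\beta}.
$$
With $m_n=\lceil\log\log n/\log\log\log n\rceil$, the *corrected estimator* is
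$$
\tilde\alpha_n=\hat\alpha_n+\frac{\mathbb P_n\,g_{m_n,\hat\alpha_n}}{I_{\hat\alpha_n}\,a_{m_n}(\hat\alpha_n)} .
$$

Write $g_m=g_{m,\alpha}$, $h_m=Hg_m$, $a_m=a_m(\alpha)$ and $b_m=2a_m-a_{2m}$.

**Lemma 3.5.**

*(A) $2^{-\alpha}=b_1\le b_m\le a_m$, and $a_m\sim(\log m)^\alpha/\Gamma(1+\alpha)$ as $m\to\infty$.*

*(B) $\mathbb Pg_m=0$, $\ \mathbb P\dot g_m=-I_\alpha a_m$, $\ \int h_m^2\,d\nu=I_\alpha b_m$, and $\mathbb Pg_m^2\le mI_\alpha a_m$.*

*(C) There are constants $d_m$ with $|d_m|\le2^m$ such that $\mathbb P(H^*h_m-d_m-s)^2=O(1/m)$.*

**Theorem 3.6.** *Let $0<\alpha<1$, $\theta>-\alpha$ and $c>1$. For almost every $P$,*
$$
\Pr\bigl(|\tilde\alpha_n-\alpha|\le c\,r_n(\alpha)\mid P\bigr)\to1 .
$$
*The same holds with $r_n(\hat\alpha_n)$ in place of $r_n(\alpha)$.*

**Theorem 3.7.** *Let $\bar\alpha_n$ be any sequence of estimators based on the partition. For Lebesgue-almost every $\alpha\in(0,1)$, every $\theta>-\alpha$, every $0<c<1$ and almost every $P$,*
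$$
\liminf_{n\to\infty}\Pr\bigl(|\bar\alpha_n-\alpha|\le c\,r_n(\alpha)\mid P\bigr)\le\frac12 .
$$

Constant estimators show that an exceptional set of $\alpha$ is needed.

Theorem 3.7 also covers intervals of random length. Suppose that $[\bar\alpha_n\pm\bar r_n]$ is conditionally valid at level $1-p>1/2$ for all $\alpha$. Its coverage is at most the probability in the theorem plus $\Pr(\bar r_n>c\,r_n(\alpha)\mid P)$. Hence, for almost all $\alpha$ and $P$ and every $c<1$,
$$
\limsup_{n\to\infty}\Pr\bigl(\bar r_n>c\,r_n(\alpha)\mid P\bigr)\ge\tfrac12-p .
$$

### 3.4 Application to network data

In the Hollywood model of Crane and Dempsey [7], the endpoints of edges are sampled from vertex weights $P$. A graph from this model is sparse when $\alpha>1/2$. The test in [13, Section 3.4] rejects $\alpha\le1/2$ when $\sqrt{K_nI_{\hat\alpha_n}}(\hat\alpha_n-1/2)$ exceeds a normal quantile.

At $\alpha=1/2$, Theorem 3.2 shows that the conditional rejection probability has limit superior one for almost every $P$. Consider instead rejecting when $\tilde\alpha_n>1/2+c\,r_n(\hat\alpha_n)$, with $c>1$. By Theorem 3.6, the conditional error probability of this test tends to zero for every $\alpha$ and almost every $P$.

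## 4 Numerical illustration

The table gives the limiting proportion of populations for which the nominal 95% interval (1.3) has conditional coverage below a given value. The entries are evaluations of Corollary 3.3, not simulations.

| $\alpha$ | population share $2^{-\alpha}$ | coverage $<0.95$ | coverage $<0.80$ | coverage $<0.50$ |
|---|---|---|---|---|
| 0.2 | 0.87 | 0.14 | 0.08 | 0.04 |
| 0.5 | 0.71 | 0.20 | 0.07 | 0.02 |
| 0.8 | 0.57 | 0.24 | 0.06 | 0.01 |

The population accounts for more than half of the variance at every $\alpha$. An interval that uses the sampling variance alone has limiting unconditional coverage $2\Phi(1.96\sqrt{1-2^{-\alpha}})-1$. For the three rows this is $0.52$, $0.71$ and $0.80$.

## 5 Proof highlights

Consider an estimator based on a centered function $f$, normalized by $\langle f,s\rangle=1$. To first order, its error is $\mathbb P_nf$. The population contributes the variance $\langle Rf,f\rangle/K_n$, and the total variance is $\langle f,f\rangle/K_n$.

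Conditional validity requires the population part to be controlled at all large $n$, which multiplies its variance by $2\log\log n$. The sampling part need only be controlled at one $n$ at a time. We are therefore led to minimize
$$
2\log\log n\cdot\langle Rf,f\rangle+\langle f,f\rangle .
$$
The MLE minimizes only the second term. The full problem calls for a regularized version of $R^{-1}s$. Our $g_m=\sum_{i<m}(1-R)^is$ is Landweber's iteration [14] for this inverse problem.

By Proposition 3.1(C), the iteration recovers the part of the spectrum where $V\le\log m$, which is worth $(\log m)^\alpha/\Gamma(1+\alpha)$ times the Fisher information. Sampling noise limits $m$ to about $\log\log n$. This explains the triple logarithm. Proposition 3.1 is a counterpart, for the infinite measure $\nu$, of the known diagonalization of the Poisson–gamma chain (see [8]).

For the lower bound, we perturb the intensity of $\xi$ in the direction $h_m$ at one of $N$ widely separated scales, chosen at random. If the perturbation has Kullback–Leibler cost below $(1-\epsilon)\log N$, it is undetectable even from the entire population. Such mixtures are standard in multiscale testing [9]. By Lemma 3.5(C), a sample at the perturbed scale looks like a sample from an unperturbed population with a different index. The index can be shifted in either direction by almost $r_n(\alpha)$, and an estimator cannot correct for both shifts.

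## 6 Discussion

The almost sure statements use only the null sets of $\mathrm{PD}(\alpha,0)$. They therefore hold for every population law that is absolutely continuous with respect to it, such as that of the normalized generalized gamma process.

The two main findings have different practical weight. The loss of coverage in Section 4 is a first-order effect. The gain of (1.5) over (1.4) grows very slowly, and we make no claim about it at realistic sample sizes. Its role is to identify the exact cost of conditional validity and to show that the MLE does not attain it.

We do not know whether the same correction improves the worst-case rate over the deterministic class of [10].

## A Analysis of the score

### A.1 Proof of Proposition 3.1

**(A)** By [13, Section 3.1], $I_\alpha=\alpha^{-2}+\alpha^{-1}\sum_jp_\alpha(j)/(j-\alpha)$. The generating function of $p_\alpha$ is $1-(1-y)^\alpha$. Integration by parts gives
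$$
\sum_j\frac{p_\alpha(j)}{j-\alpha}=\int_0^1\frac{1-(1-y)^\alpha}{y^{1+\alpha}}\,dy=-\frac1\alpha+\int_0^1y^{-\alpha}(1-y)^{\alpha-1}dy=-\frac1\alpha+\frac\pi{\sin\pi\alpha}.
$$

**(B)** Fix $j\ge1$ and put $q=1/(i+1)$. By (2.3), $H^*HT_{1/i}s(j)=\mathbb Es(X)$, where $X$ is Poisson with random mean $\mathrm{Gamma}(j-\alpha,1)/i$. Thus
$$
\Pr(X=l)=(1-q)^{j-\alpha}\frac{(j-\alpha)_l}{l!}\,q^l .
$$
Let $X'\sim\mathrm{Binomial}(j,q)$, and let $F_\zeta(l)=(\zeta)_l/(-\alpha)_l$ for $l\ge0$, so that $F_\zeta(0)=1$. Pfaff's transformation states that
$$
{}_2F_1(a,\zeta;c;q)=(1-q)^{-\zeta}\,{}_2F_1\bigl(c-a,\zeta;c;\tfrac q{q-1}\bigr).
$$
With $a=j-\alpha$ and $c=-\alpha$, it gives
$$
\begin{aligned}
\mathbb EF_\zeta(X)&=(1-q)^{j-\alpha}\,{}_2F_1(j-\alpha,\zeta;-\alpha;q)\\
&=(1-q)^{j-\alpha-\zeta}\,{}_2F_1\bigl(-j,\zeta;-\alpha;\tfrac q{q-1}\bigr)=(1-q)^{-\alpha-\zeta}\,\mathbb EF_\zeta(X').
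\end{aligned}
$$
The series converge locally uniformly in $\zeta\in\mathbb C$, so we may differentiate termwise. At $\zeta=-\alpha$ we have $F_\zeta=1$ and $\partial_\zeta F_\zeta=-s$. Hence $\mathbb Es(X)=\mathbb Es(X')+\log(1-q)$, which is the first claim. The functions $T_qs$ are centered by (2.3), so $RT_{1/i}s=T_{1/(i+1)}s$.

**(C)** Applying (2.3) with index $\beta$ gives $\sum_jp_\beta(j)T_qs(j)=q^\beta\sum_jp_\beta(j)s(j)$. We may differentiate termwise, because $\partial_\beta p_\beta(j)=O(j^{-1-\beta}(1+\log j))$ locally uniformly in $\beta$. At $\beta=\alpha$ we obtain $\langle T_qs,s\rangle=q^\alpha I_\alpha$. By (B),
$$
\langle R^is,s\rangle=(i+1)^{-\alpha}I_\alpha=I_\alpha\,\mathbb EY^i\qquad(i\ge0).
$$
The claim follows by linearity and the self-adjointness of $R$. ∎

### A.2 Proof of Lemma 3.5

Let $\varphi_m(y)=\{1-(1-y)^m\}/y$, so that $1\le\varphi_m\le m$ on $(0,1]$. The binomial theorem and Proposition 3.1(B) give $g_m=\varphi_m(R)s$ and $a_m=\mathbb E\varphi_m(Y)$. Since $y\varphi_m^2=2\varphi_m-\varphi_{2m}$, we also have $b_m=\mathbb E[Y\varphi_m(Y)^2]$.

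**(A)** The inequalities follow from $y\le y\varphi_m^2\le\varphi_m$. Let $E_m$ be the maximum of $m$ independent standard exponential variables. Then
$$
a_m=\frac1{\Gamma(\alpha)}\int_0^\infty\{1-(1-e^{-v})^m\}\,v^{\alpha-1}dv=\frac{\mathbb EE_m^\alpha}{\Gamma(1+\alpha)} .
$$
The asymptotic formula follows because $E_m/\log m\to1$ in $L^1$.

**(B)** The first two identities follow from (2.3), $\mathbb Ps=0$ and $\mathbb P\dot s=-I_\alpha$. Proposition 3.1(C) gives $\int h_m^2d\nu=\langle Rg_m,g_m\rangle=I_\alpha b_m$ and $\mathbb Pg_m^2=I_\alpha\mathbb E\varphi_m(Y)^2\le mI_\alpha a_m$.

**(C)** Put $d_m=\sum_{i=1}^m(-1)^{i-1}\binom mi\log\frac i{i+1}$. By Proposition 3.1(B),
$$
H^*h_m-d_m=Rg_m=s-(1-R)^ms .
$$
The quantity to be bounded is therefore $I_\alpha\mathbb E(1-Y)^{2m}$. The density of $Y$ is $(\log(1/y))^{\alpha-1}/\Gamma(\alpha)$, which is at most $1$ on $(0,1/e)$. Hence $\mathbb E(1-Y)^{2m}\le(2m+1)^{-1}+(1-1/e)^{2m}$. ∎

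## B Fluctuations of the sample and of the population

### B.1 Sampling from a fixed population

We use Poissonization, as in [12]. Given $\xi$, let $N_i(\cdot)$ be independent Poisson processes with rates $x_i$. The species of successive arrivals are independent draws from $P$, and they are independent of the arrival times. Put
$$
U_f(t)=\sum_if(N_i(t)),\qquad t_n=n/\Sigma,\qquad\Delta(t)=t^{\alpha/2}\sqrt{\log\log t}.
$$
If $\sigma_n$ is the $n$th arrival time, then $K_n\mathbb P_nf=U_f(\sigma_n)$. Note that $t_nx_i=nP_i$ and $t_n^\alpha=\mathsf Mn^\alpha$.

From now on, $O_p$ and $o_p$ refer to the conditional law given $\xi$. Constants in almost sure bounds may depend on $\alpha$ and $\xi$, but not on $f$ or $m$.

**Lemma B.1.** *For almost every $\xi$, the following hold for $t\ge e^e$ and $\|f\|_*<\infty$.*

*(A) $\mathbb E[U_f(t)\mid\xi]=\sum_iHf(tx_i)=t^\alpha\mathbb Pf+O(\|f\|_*\Delta(t))$.*

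*(B) With $v(f)=\mathbb Pf^2-\int(Hf)^2d\nu$, we have $\operatorname{Var}(U_f(t)\mid\xi)=t^\alpha v(f)+O(\|f\|_*^2\Delta(t))$. For fixed $f$, the conditional law of $t^{-\alpha/2}(U_f(t)-\mathbb E[U_f(t)\mid\xi])$ converges to $N(0,v(f))$.*

*(C) $\sup_{\|f\|_*\le1}|K_n\mathbb P_nf-U_f(t_n)|=O_p(n^{\alpha-1/2})$.*

*Proof.* Let $D(x)=\#\{i:x_i>x\}-\nu(x,\infty)$. The law of the iterated logarithm for the Poisson process gives, almost surely,
$$
|D(x)|\le Cx^{-\alpha/2}\sqrt{\log\log(e^e+1/x)}\qquad\text{for all }x>0. \tag{B.1}
$$
Suppose that $w$ is continuously differentiable, $w(0)=0$, and $|w'(y)|\le b(1+y)^{-1+\alpha/4}$. By Fubini's theorem and (B.1),
$$
\Bigl|\sum_iw(tx_i)-t^\alpha\!\int w\,d\nu\Bigr|=\Bigl|\int_0^\infty D(y/t)\,w'(y)\,dy\Bigr|\le Cb\,\Delta(t). \tag{B.2}
$$
Here we used the integrability of $y^{-\alpha/2}(1+|\log y|)^{1/2}(1+y)^{-1+\alpha/4}$.

By (2.2), this applies to $Hf$ with $b=2\|f\|_*$ and to $(Hf)^2$ with $b=C\|f\|_*^2$. For $k=2,4$, the increments of $f^k$ are at most $C\|f\|_*^k(j+1)^{-1+\alpha/4}$ in absolute value. Jensen's inequality then shows that (B.2) applies to $H(f^k)$ with $b=C\|f\|_*^k$.

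The conditional variance is $\sum_i\{H(f^2)-(Hf)^2\}(tx_i)$. So (B.2) and (2.1) prove (A) and the variance formula. The fourth central moments of the independent summands $f(N_i(t))$ add up to at most $16\sum_iH(f^4)(tx_i)=O(t^\alpha)$. Lyapunov's theorem completes (B).

For (C), let $\chi(j)=\sum_{l\le j}1/l$. If $\|f\|_*\le1$ and $t<t'$, then $|U_f(t')-U_f(t)|\le U_\chi(t')-U_\chi(t)$. By (A) for the indicator of $\{j\ge1\}$,
$$
\mathbb E[U_\chi(t')-U_\chi(t)\mid\xi]=\int_t^{t'}\sum_i(1-e^{-ux_i})\,\frac{du}u\le C(t'-t)\,t^{\alpha-1}.
$$
Take $t=t_n-L\sqrt n$ and $t'=t_n+L\sqrt n$, with $L$ a large constant. Since $\sigma_n-t_n=O_p(\sqrt n)$ and $U_\chi$ is nondecreasing, Markov's inequality proves (C). ∎

Put $\varepsilon_n=n^{-\alpha/2}\log^2n$. For nonrandom $f_n$ with $\|f_n\|_*=O(\log n)$, the lemma gives
$$
K_n/t_n^\alpha=1+O_p(\varepsilon_n),\qquad\mathbb P_nf_n=\mathbb Pf_n+O_p(\varepsilon_n). \tag{B.3}
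$$

### B.2 An upper bound on the population term

Let $W_m(t)=\sum_ih_m(tx_i)$, so that $B_n=W_1(t_n)/\sqrt{I_\alpha t_n^\alpha}$. By (2.1)–(2.3),
$$
\int h_m\,d\nu=0,\qquad|h_m(x)|\le C2^m\log(1+x). \tag{B.4}
$$
We have $xh_1'(x)=Hf(x)$ for $f(j)=j\{s(j)-s(j-1)\}=-j/(j-1-\alpha)$. This function has $\|f\|_*<\infty$, and integration by parts gives $\mathbb Pf=\int xh_1'\,d\nu=\alpha\int h_1\,d\nu=0$. Lemma B.1(A) thus yields $|tW_1'(t)|\le C\Delta(t)$. Since $W_m(t)=\sum_{i=1}^m(-1)^{i-1}\binom miW_1(t/i)$, almost surely
$$
|tW_m'(t)|\le C2^m\Delta(t)\qquad(t\ge me^e). \tag{B.5}
$$

**Lemma B.2.** *Let $m^*(t)=2\log\log t/\log\log\log t$. Almost surely,*
$$
\limsup_{t\to\infty}\ \max_{m\le m^*(t)}\frac{|W_m(t)|}{\sqrt{2I_\alpha b_m}\,\Delta(t)}\le1 .
$$

*Proof.* Fix $c>1$ and choose $\eta\in(0,1)$ with $(1-\eta)c^2>1$. Let $v_k=\exp(k^{1-\eta})$, and consider $m\le m^*(v_{k+1})$. Then $m=o(\log k)$, so $2^m=k^{o(1)}$.

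Put $t=v_k$ and $\lambda=\pm c\{2\log\log t/(I_\alpha b_mt^\alpha)\}^{1/2}$. By (B.4), $e^{|\lambda h_m(x)|}\le(1+x)^{\alpha/2}$ for large $k$. The exponential formula for Poisson processes gives
$$
\log\mathbb Ee^{\lambda W_m(t)}=t^\alpha\!\int(e^{\lambda h_m}-1-\lambda h_m)\,d\nu=\tfrac12\lambda^2t^\alpha I_\alpha b_m+O(t^\alpha|\lambda|^38^m).
$$
The last term tends to zero uniformly in $m$. By Chernoff's bound,
$$
\Pr\bigl(|W_m(v_k)|>c\sqrt{2I_\alpha b_m}\,\Delta(v_k)\bigr)\le Ck^{-(1-\eta)c^2}.
$$
This is summable over $k$ and $m\le m^*(v_{k+1})$, so the Borel–Cantelli lemma controls the grid points.

Finally, $v_{k+1}/v_k=1+O(k^{-\eta})$. By (B.5), $W_m$ varies by at most $k^{-\eta+o(1)}\Delta(v_k)$ on $[v_k,v_{k+1}]$. This is negligible because $b_m\ge2^{-\alpha}$. Let $c\downarrow1$. ∎

### B.3 Undetectable perturbations

For a large integer $N$, put
$$
\Lambda=\log N,\qquad\kappa_k=\exp(k\Lambda^3)\quad(N<k\le2N).
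$$
In this setting all limits are taken as $N\to\infty$, uniformly in $k$. In particular, $\log\log\kappa_k\sim\Lambda$.

Let $1\le m\le\lceil\Lambda\rceil$, and let $w$ equal $h_m$ on $[e^{-\Lambda^2},e^{\Lambda^2}]$ and vanish elsewhere. Since $2^m\le2N^{\log2}$, (B.4) gives, for large $N$,
$$
\sup|w|+|d_m|\le N,\qquad\int(h_m-w)^2\,d\nu\le1/N. \tag{B.6}
$$

**Lemma B.3.** *Let $v_k>0$ and $\delta_k\in\mathbb R$ satisfy*
$$
v_k^\alpha/\kappa_k\to1,\qquad\omega:=\limsup_{N\to\infty}\max_k\frac{\kappa_k\delta_k^2I_\alpha b_m}{2\Lambda}<1 .
$$
*Let $Q$ be the law of $\xi$, and let $Q_k$ be the law of a Poisson process with intensity $\{1+\delta_kw(v_kx)\}\nu(dx)$. Then the total variation distance between $N^{-1}\sum_kQ_k$ and $Q$ tends to zero.*

*Proof.* By (B.6) and $\kappa_k\ge e^N$, we have $\sup|\delta_kw|\to0$. So $Q_k$ is well defined for large $N$. The functions $w(v_k\,\cdot)$ have disjoint compact supports, because $\log(v_{k+1}/v_k)\ge\Lambda^3/2$. The densities $Z_k=dQ_k/dQ$ are therefore independent under $Q$, with mean one.

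Choose $\eta\in(0,1)$ with $(1+\eta)\omega<1$. The exponential formula and $\int w^2d\nu\le I_\alpha b_m$ give
$$
\log\mathbb EZ_k^{1+\eta}=v_k^\alpha\!\int\{(1+\delta_kw)^{1+\eta}-1-(1+\eta)\delta_kw\}\,d\nu\le\{\eta(1+\eta)\omega+o(1)\}\Lambda .
$$
For independent centered variables and $1\le r\le2$, the inequality of [2] states that $\mathbb E|\sum X_k|^r\le2\sum\mathbb E|X_k|^r$. Hence
$$
\mathbb E\Bigl|\frac1N\sum_k(Z_k-1)\Bigr|^{1+\eta}\le N^{-\eta+\eta(1+\eta)\omega+o(1)}\to0. \qquad∎
$$

## C Proofs for the estimators

### C.1 Proof of Theorem 3.2

**(A)** By (B.1), Lemma 2.1 applies to almost every $P$. The likelihood equation in $\alpha$ is
$$
K_n\mathbb P_ns_{\hat\alpha_n}=\frac1{\hat\alpha_n}\Bigl(1+\sum_{i=1}^{K_n-1}\frac{\hat\theta_n}{\hat\theta_n+i\hat\alpha_n}\Bigr),
$$
and its right side is $O_p(\log n)$ by that lemma. Taylor's theorem and (B.3) give
$$
\mathbb P_ns_{\hat\alpha_n}=\mathbb P_ns-(\hat\alpha_n-\alpha)\{I_\alpha+O_p(\varepsilon_n)+O_p(|\hat\alpha_n-\alpha|)\},\qquad\mathbb P_ns=O_p(\varepsilon_n).
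$$
Since $\hat\alpha_n$ is consistent, we obtain in turn
$$
\hat\alpha_n-\alpha=O_p(\varepsilon_n),\qquad\hat\alpha_n-\alpha=\mathbb P_ns/I_\alpha+O_p(\varepsilon_n^2). \tag{C.1}
$$
By Lemma B.1(C), (B.3) and $\alpha-1/2<\alpha/2$,
$$
\sqrt{K_nI_\alpha}\,(\hat\alpha_n-\alpha)=\frac{U_s(t_n)}{\sqrt{I_\alpha t_n^\alpha}}+o_p(1).
$$
The fraction has conditional mean $B_n$. Proposition 3.1 gives $v(s)=(1-2^{-\alpha})I_\alpha$, so Lemma B.1(B) proves the claim. Replacing $I_\alpha$ by $I_{\hat\alpha_n}$ changes the left side by $O_p(n^{\alpha/2}\varepsilon_n^2)=o_p(1)$.

**(B)** By (A) and bounded convergence, for real $y$,
$$
\mathbb E\exp\{\mathrm iy\sqrt{K_nI_\alpha}(\hat\alpha_n-\alpha)\}=e^{-(1-2^{-\alpha})y^2/2}\,\mathbb Ee^{\mathrm iyB_n}+o(1).
$$
The left side tends to $e^{-y^2/2}$ by (1.2). Hence $\mathbb Ee^{\mathrm iyB_n}\to e^{-2^{-\alpha}y^2/2}$.

**(C)** By (B.5) and Lemma B.1(A), the derivative of $t^{-\alpha/2}W_1(t)$ tends to zero. Thus $B_{n+1}-B_n\to0$, and we may replace $t_n$ by a continuous variable $t$. The upper bounds then follow from Lemma B.2 with $m=1$.

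For the lower bounds, fix $u\in(-1,1)$ and $\epsilon>0$. Apply Lemma B.3 with
$$
m=1,\qquad v_k=\kappa_k^{1/\alpha},\qquad\delta_k=u\sqrt{2\Lambda/(\kappa_kI_\alpha b_1)} .
$$
Under $Q_k$, the variable $W_1(v_k)$ has variance $O(\kappa_k)$ and mean
$$
\kappa_k\delta_k\int w^2d\nu=(u+o(1))\sqrt{2I_\alpha b_1}\,\Delta(v_k).
$$
Let $\mathcal E_N$ be the event that $W_1(v_k)/\{\sqrt{2I_\alpha b_1}\,\Delta(v_k)\}$ is within $\epsilon$ of $u$ for some $k\in(N,2N]$. Chebyshev's inequality gives $\min_kQ_k(\mathcal E_N)\to1$, so Lemma B.3 gives $Q(\mathcal E_N)\to1$. Therefore, almost surely, $\mathcal E_N$ occurs for infinitely many $N$. Let $u\to\pm1$ and $\epsilon\to0$ along sequences, and recall that $b_1=2^{-\alpha}$. ∎

### C.2 Proof of Theorem 3.6

Write $m=m_n$, so that $2^m\le\log n$ for large $n$. By (2.3) and Definition 3.4, the quantities
$$
\|g_m\|_*,\qquad\|\dot g_m\|_*,\qquad\sup_j|\ddot g_{m,\beta}(j)|,\qquad a_m(\beta),\qquad|\dot a_m(\beta)|
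$$
are $O(2^m)$, uniformly for $\beta$ near $\alpha$. Also $a_m(\beta)\ge1$, since $\varphi_m\ge1$. Taylor's theorem, (B.3), (C.1) and Lemma 3.5(B) give
$$
\mathbb P_ng_{m,\hat\alpha_n}=\mathbb P_ng_m-I_\alpha a_m(\hat\alpha_n-\alpha)+O_p(\varepsilon_n^2\log n)=O_p(\varepsilon_n\log n).
$$
The denominator in Definition 3.4 equals $I_\alpha a_m+O_p(\varepsilon_n\log n)$. Therefore
$$
\tilde\alpha_n-\alpha=\frac{\mathbb P_ng_m}{I_\alpha a_m}+O_p(\varepsilon_n^2\log^2n). \tag{C.2}
$$

By Lemma B.1 and $\mathbb Pg_m^2\le mI_\alpha a_m$,
$$
K_n\mathbb P_ng_m=W_m(t_n)+O_p\bigl(\sqrt{t_n^\alpha\,m\,a_m}\bigr).
$$
For large $n$ we have $m\le m^*(t_n)$. Lemma B.2 and $b_m\le a_m$ then give
$$
|W_m(t_n)|\le(1+o(1))\sqrt{2I_\alpha a_mt_n^\alpha\log\log n}.
$$
The $O_p$ term is of smaller order than this bound, since $m=o(\log\log n)$. Substituting into (C.2) and using (B.3),
$$
|\tilde\alpha_n-\alpha|\le(1+o_p(1))\sqrt{\frac{2\log\log n}{K_nI_\alpha a_m}}=(1+o_p(1))\,r_n(\alpha).
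$$
The last step uses Lemma 3.5(A) and $\log m_n\sim\log\log\log n$. Finally, (C.1) implies $r_n(\hat\alpha_n)/r_n(\alpha)=1+o_p(1)$. ∎

## D Proof of Theorem 3.7

Fix $0<c<u<1$ and a compact interval $J\subset(0,1)$. Let $G(P)\in[0,1]$ be a continuous function of finitely many coordinates of $P$. Write $\mathbb E_\alpha$ for expectation under $\mathrm{PD}(\alpha,0)$, and put
$$
X_\alpha(P)=\liminf_{n\to\infty}\Pr\bigl(|\bar\alpha_n-\alpha|\le c\,r_n(\alpha)\mid P\bigr).
$$
This function is jointly measurable in $(\alpha,P)$. We shall prove that
$$
\int_J\mathbb E_\alpha[GX_\alpha]\,d\alpha\le\frac12\int_J\mathbb E_\alpha[G]\,d\alpha. \tag{D.1}
$$

To see that this suffices, let $J$ run over intervals with rational endpoints and $c$ over the rationals. Let $G$ run over a countable uniformly dense family of such functions. For almost every $\alpha$ we then have $\mathbb E_\alpha[G(X_\alpha-1/2)]\le0$ for all these $G$ and $c$. Approximating the indicator of $\{X_\alpha>1/2\}$ in $L^1$ shows that $X_\alpha\le1/2$ almost surely. Monotonicity in $c$ and Section 2.1 then give the theorem.

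**Step 1. A perturbed population imitates a different index.** Let $\Pi(t)$ be the partition of the individuals that arrive by time $t$. Let $\mathsf L_{\beta,\kappa}$ be the unconditional law of $\Pi(\kappa^{1/\beta})$ when $\xi$ has index $\beta$. By the marking theorem, under $\mathsf L_{\beta,\kappa}$ the numbers of blocks of sizes $j=1,2,\dots$ are independent Poisson variables with means $\kappa p_\beta(j)$. Given these numbers, the partition is uniform.

Use the setting of Section B.3 with $m=\lceil\Lambda\rceil$, and define
$$
\rho_k(\alpha)=\sqrt{\frac{2\Gamma(1+\alpha)\Lambda}{I_\alpha\kappa_k(\log\Lambda)^\alpha}},\qquad\delta_k^\pm=\pm u\rho_k(\alpha),\qquad(v_k^\pm)^\alpha=\frac{\kappa_k}{1+\delta_k^\pm d_m}.
$$
Fix $\alpha\in J$ and a sign. By Lemma 3.5(A) and (B.6), Lemma B.3 applies with $\omega\le u^2$. Denote the perturbed laws by $Q_k^\pm$, and abbreviate $\delta=\delta_k^\pm$ and $\kappa=\kappa_k$.

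When $\xi\sim Q_k^\pm$, the block counts of $\Pi(v_k^\pm)$ are again independent Poisson variables, and the partition is uniform given the counts. The means are now
$$
\mu_j=\kappa\,p_\alpha(j)\,\frac{1+\delta H^*w(j)}{1+\delta d_m}.
$$
By (B.6), uniformly in $j$,
$$
\sqrt{\mu_j/\kappa}=\sqrt{p_\alpha(j)}\,\bigl\{1+\tfrac\delta2(H^*w(j)-d_m)+O(\delta^2N^2)\bigr\}.
$$
On the other hand, $\partial_\beta^2\sqrt{p_\beta}=\sqrt{p_\beta}\,(s_\beta^2/4+\dot s_\beta/2)$ is locally bounded in $\ell^2$. Hence
$$
\sqrt{p_{\alpha+\delta}}=\sqrt{p_\alpha}\,(1+\tfrac\delta2s)+O(\delta^2)\quad\text{in }\ell^2 .
$$
Now use Lemma 3.5(C), (B.6) and the fact that $H^*$ is a contraction. Since $\kappa\delta^2=O(\Lambda/(\log\Lambda)^\alpha)$,
$$
\sum_j\Bigl(\sqrt{\mu_j}-\sqrt{\kappa p_{\alpha+\delta}(j)}\Bigr)^2\le C\kappa\delta^2\Bigl(\frac1m+\frac1N+\delta^2N^4\Bigr)=O\bigl((\log\Lambda)^{-\alpha}\bigr).
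$$
If this sum is denoted by $\mathcal H$, the Hellinger affinity of the two Poisson product laws is $e^{-\mathcal H/2}$. Consequently, uniformly in $k$,
$$
\bigl\|\,\text{law of }\Pi(v_k^\pm)\text{ under }Q_k^\pm-\mathsf L_{\alpha\pm u\rho_k(\alpha),\,\kappa_k}\bigr\|_{\mathrm{TV}}\to0. \tag{D.2}
$$

**Step 2. Conditional accuracy survives the perturbation.** For a finite partition, let $\bar\alpha$ be the value of the estimator. Let $\hat G$ be $G$ evaluated at the ranked relative block sizes. Define
$$
\phi_k^+(\beta)=\int\hat G\,\mathbf 1\{\bar\alpha<\beta\}\,d\mathsf L_{\beta,\kappa_k},\qquad\phi_k^-(\beta)=\int\hat G\,\mathbf 1\{\bar\alpha>\beta\}\,d\mathsf L_{\beta,\kappa_k}.
$$
With $\hat G$ and $\bar\alpha$ evaluated at $\Pi(v_k^\pm)$, also define
$$
F_k^\pm(\xi)=\mathbb E\bigl[\hat G\,\mathbf 1\{|\bar\alpha-\alpha|<u\rho_k(\alpha)\}\bigm|\xi\bigr].
$$

For almost every $\xi$, the following hold in conditional probability as $t\to\infty$:

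- the size $n(t)$ of $\Pi(t)$ satisfies $n(t)/t\to\Sigma$;
- $K_{n(t)}/t^\alpha\to1$, by Lemma B.1;
- $\hat G\to G(P)$, by the law of large numbers.

The first two imply that $r_{n(t)}(\alpha)/\rho_k(\alpha)\to1$ at $t=v_k^\pm$. Given $\xi$, the size $n(t)$ is independent of the sequence of sampled species. The conditional probability of $\{|\bar\alpha-\alpha|\le c\,r_{n(t)}(\alpha)\}$ is thus a Poisson average of the probabilities that define $X_\alpha$. Since $c<u$, it follows that
$$
\liminf_{N\to\infty}\min_kF_k^\pm\ge GX_\alpha\quad\text{almost surely}.
$$

Apply Fatou's lemma, then Lemma B.3 to the function $\min_lF_l^\pm\in[0,1]$, and finally (D.2). This gives
$$
\begin{aligned}
\mathbb E_\alpha[GX_\alpha]&\le\liminf_N\int\min_lF_l^\pm\,dQ\le\liminf_N\frac1N\sum_k\int F_k^\pm\,dQ_k^\pm\\
&\le\liminf_N\frac1N\sum_k\phi_k^\pm\bigl(\alpha\pm u\rho_k(\alpha)\bigr).
\end{aligned} \tag{D.3}
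$$
The last inequality uses the fact that $|\bar\alpha-\alpha|<u\rho_k$ implies both $\bar\alpha<\alpha+u\rho_k$ and $\bar\alpha>\alpha-u\rho_k$.

**Step 3. Integration over the index.** We have $\sup_J(|\rho_k|+|\rho_k'|)\to0$ uniformly in $k$, and $0\le\phi_k^\pm\le1$. The substitution $\beta=\alpha\pm u\rho_k(\alpha)$ therefore gives
$$
\int_J\phi_k^\pm\bigl(\alpha\pm u\rho_k(\alpha)\bigr)\,d\alpha=\int_J\phi_k^\pm(\beta)\,d\beta+o(1).
$$
Integrate (D.3) over $J$, use Fatou's lemma, and add the results for the two signs. The events $\{\bar\alpha<\beta\}$ and $\{\bar\alpha>\beta\}$ are disjoint, so
$$
2\int_J\mathbb E_\alpha[GX_\alpha]\,d\alpha\le\liminf_N\int_J\frac1N\sum_k\int\hat G\,d\mathsf L_{\beta,\kappa_k}\,d\beta=\int_J\mathbb E_\beta[G]\,d\beta .
$$
The equality follows by bounded convergence, since $\int\hat G\,d\mathsf L_{\beta,\kappa}\to\mathbb E_\beta[G]$ as $\kappa\to\infty$. This proves (D.1). ∎
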